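# A Sharp Square-Root Law for the Optimal MSE Exponent of AWGN Channels with Slightly Noisy Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian message is sent over $n$ uses of an additive white Gaussian noise (AWGN) channel with signal-to-noise ratio (SNR) $S$, under an expected power constraint. With noiseless output feedback, the optimal mean-squared error (MSE) is $(1+S)^{-n}$. With AWGN output feedback, the MSE of linear schemes decays no faster than $1/n$. We study the best exponential decay rate $E$ over all schemes, linear or not. Let $\beta$ be the ratio of the feedback noise variance to the forward noise variance. We prove that, as $\beta\to0$ and uniformly in $S$,

$$E=\ln(1+S)-8\sqrt\beta\Big(1-\frac1{\sqrt{1+S}}\Big)\big(1+O(\sqrt\beta)\big).$$

This follows from closed-form bounds on $E$. The lower bound comes from a tree code with a weighted decoder and a rare high-power retransmission. The upper bound combines Lipschitz extension with isoperimetry. We also find the first-order loss of quantization followed by the best feedback channel code, and show that it is strictly larger at every SNR. Finally, $E$ is within $\ln129$ of $\ln(1+S)$ for all $S$ and $\beta$, even without feedback.

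## I. Introduction

With noiseless output feedback, the problem of sending a Gaussian message over an AWGN channel has a complete solution. The linear scheme of Elias [2] and of Schalkwijk and Kailath (SK) [3] divides the MSE by $1+S$ at every transmission, and no scheme does better.

Any noise in the feedback link destroys this behavior. Chance and Love [4] designed linear schemes for noisy feedback. Mishra, Vasal and Kim [1] found the optimal sequential linear scheme by dynamic programming, and showed that its MSE falls only like $1/n$. Nam, Jang, Tripathi and Love [5] recently optimized over all linear schemes under a total power constraint.

The question with which [1] opens, that of the optimal scheme without the restriction to linearity, has remained open. Quantization followed by channel coding restores exponential decay. This leaves two questions: how much of the SK exponent $\ln(1+S)$ must be lost to feedback noise, and which schemes lose the least?

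We answer both to first order in the feedback noise, at every SNR. Throughout, the feedback is uncoded and the power is constrained in expectation, as in [1]. Our main contributions are as follows.

- We introduce tree schemes that protect the leading digits of the message more strongly than the later ones (Section III). We bound their error exponents by a scalar backward recursion (Section IV).
- We prove a converse for every scheme that carries several unequally protected layers over this channel. It is a single inequality in the rates and the error exponents of the layers (Section V).
- We deduce closed-form bounds on the optimal MSE exponent. For $\beta\le1/8$, they show that the loss equals $8\sqrt\beta\,(1-(1+S)^{-1/2})$ up to a factor between $1-5\sqrt\beta$ and $1+2\sqrt\beta$. For all $S$ and $\beta$, they determine the loss up to an absolute constant factor (Section VI).
- We show that separate quantization and channel coding is strictly suboptimal, both for small $\beta$ at any fixed SNR and for large SNR at any fixed $\beta>0$ (Section VI-C).

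## II. Problem setup and prior work

The message is $W\sim\mathcal N(0,1)$. For $t=1,\dots,n$, the receiver and the transmitter observe, respectively,

$$Y_t=X_t+N_t,\qquad \tilde Y_t=Y_t+\tilde N_t,$$

where $N_t\sim\mathcal N(0,\sigma_f^2)$ and $\tilde N_t\sim\mathcal N(0,\sigma_b^2)$. The message and all noise variables are independent. The input $X_t$ is any measurable function of $W$, $\tilde Y^{t-1}$ and private randomness. The estimate $\hat W$ is a function of $Y^n$.

Following [1], the *peak power* constraint is $\mathsf E X_t^2\le P$ for every $t$, and the *total power* constraint is $\sum_t\mathsf E X_t^2\le nP$. We put

$$S=\frac{P}{\sigma_f^2}>0,\qquad \beta=\frac{\sigma_b^2}{\sigma_f^2},\qquad A=1+S(1+\beta).$$

The value $\beta=\infty$ means that there is no feedback. Let $D_n^{\rm peak}$ and $D_n^{\rm tot}$ be the infima of $\mathsf E(W-\hat W)^2$ under the two constraints, and let

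$$\underline E=\liminf_{n\to\infty}-\tfrac1n\ln D_n^{\rm peak},\qquad \overline E=\limsup_{n\to\infty}-\tfrac1n\ln D_n^{\rm tot}.$$

Clearly $\underline E\le\overline E$. A statement about the *MSE exponent* $E=E(S,\beta)$ is asserted for both numbers, so it holds under either constraint. The exponent is nonincreasing in $\beta$, because the transmitter can add noise to its feedback or ignore it.

### A. Prior work on linear schemes

The data processing inequality gives $E\le\ln(1+S)$, and the SK scheme attains this value at $\beta=0$. For $\beta>0$, every linear scheme has MSE at least $(1+nS(1+1/\beta))^{-1}$ [4]. This bound is asymptotically tight [1], [5]. In particular, linear schemes have exponent zero.

### B. Prior work on nonlinear schemes

Kim, Lapidoth and Weissman [6] showed that the channel coding error exponent with noisy output feedback is finite, and that it scales like $1/\beta$ for small $\beta$ at rates below capacity. Combined with a quantizer, such codes approach the SK exponent as $\beta\to0$. We borrow from [6], [7] the device of a rare retransmission at very high power.

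Without feedback, the problem is known as parameter modulation. With unlimited bandwidth, Burnashev's converse [8] shows that quantization followed by channel coding attains the optimal MSE exponent. For limited bandwidth, which is our setting, Weinberger and Merhav [9] gave upper and lower bounds. They suggested that unequal error protection might improve on separation, but did not obtain an improvement.

Our construction builds on superposition coding [10] and on unequal protection of digits [11], [12]. Its nested fractional moments are familiar from the generalized random energy model [13]. With one layer, our converse is a relative of Blichfeldt's packing argument [15]. To handle many layers we use Kirszbraun's theorem [14] and an exponential weight in the manner of Agmon [16].

## III. Layered schemes

We begin with the standard splitting of the forward noise into a part that the transmitter learns and a part that it never learns. All norms are Euclidean.

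**Lemma 1 (Equivalent channel).** Let $0<\beta<\infty$. After scaling, the channel is

$$Y=U+V,\qquad U=X+Z,\qquad Z\sim\mathcal N(0,I_n),\quad V\sim\mathcal N(0,\beta I_n),$$

and the power limit is $A-1$. The feedback amounts to strictly causal knowledge of $Z$. The vector $V$ is independent of the message and $U$, and $\mathsf E|U|^2=\mathsf E|X|^2+n$. For any message $M$, any Borel set $B$ and any $0<\eta<1$,

$$\mathsf P\big(U\in B,\ |Z|^2\ge(1-\eta)n\ \big|\ M\big)\le \operatorname{vol}(B)\,(2\pi e^{1-\eta})^{-n/2}.\tag{1}$$

*Proof.* Subtracting $X_t$ from $\tilde Y_t$ gives $N_t+\tilde N_t$. Put $Z_t=(N_t+\tilde N_t)/(1+\beta)$ and $V_t=N_t-Z_t$. These are independent, with variances $\sigma_f^2/(1+\beta)$ and $\beta\sigma_f^2/(1+\beta)$. Now multiply all signals by $\sqrt{1+\beta}/\sigma_f$.

The formula for $\mathsf E|U|^2$ holds because $X_t$ is independent of $Z_t$. Given the message and the private randomness, $X_t$ is a function $x_t$ of $U^{t-1}$. Hence $U$ has conditional density $(2\pi)^{-n/2}\exp(-\frac12\sum_t(u_t-x_t)^2)$, and (1) follows. ∎

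**Definition 1 (Layered schemes).** Fix $L$. A layered scheme sends a message $M=(M_1,\dots,M_L)$ that is uniform on $\prod_j\{1,\dots,K_j\}$, using an arbitrary encoder and decoder. Write $M^j=(M_1,\dots,M_j)$. A sequence of such schemes, with blocklengths $n\to\infty$, has rates $r_j$ and exponents $d_j$ if

$$\tfrac1n\ln K_j\to r_j,\qquad \mathsf P(\hat M^j\ne M^j)\le e^{-nd_j+o(n)}.$$

We write $R_j=r_1+\dots+r_j$ and $R_0=0$.

We regard a prefix $m^j$ as a *node of level $j$* in a tree whose leaves are the messages. Let $\varphi_v$ denote the density of $\mathcal N(0,vI_n)$.

**Definition 2 (Tree schemes).** Fix variances $A>A_0>A_1>\dots>A_L=1$ and weights $w_1\ge\dots\ge w_L\ge1$. Attach to each node $\nu$ of level $k\ge1$ an independent vector $x_\nu\sim\mathcal N(0,(A_{k-1}-A_k)I_n)$. Let $s_\nu$ be the sum of these vectors on the path to $\nu$, with $s_{\rm root}=0$. For a node $\nu$ of level $k$ with parent $\nu^-$, and for a leaf $m$, put

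$$i_\nu(y)=\ln\frac{\varphi_{A_k}(y-s_\nu)}{\varphi_{A_{k-1}}(y-s_{\nu^-})},\qquad \Lambda_m(y)=\sum_{k=1}^Lw_k\,i_{m^k}(y).$$

The codeword of $m$ is $s_m$, and its decoding score is $\Lambda_m$.

The quadratic term of $\Lambda_m$ does not depend on $m$, so $\Lambda_{m'}-\Lambda_m$ is affine. Condition on $M=m$ and $U=u$. By the Chernoff bound over $V$, the probability that a maximizer of the score first differs from $m$ in layer $j$ is at most

$$B_j(m,u)=\sum_{m'}\exp\Big(\Lambda_{m'}(u)-\Lambda_m(u)+\frac\beta2\,|\nabla\Lambda_{m'}-\nabla\Lambda_m|^2\Big),\tag{2}$$

where $m'$ runs over the leaves that first differ from $m$ in layer $j$. The transmitter learns $U$, so it can evaluate (2). This is the only use that the scheme makes of the feedback.

> **Algorithm 1: Tree scheme with $n+\lceil\sqrt n\rceil$ transmissions**
>
> *Encoder.* Send $s_M$. Raise an alarm if some $B_j(M,U)$ exceeds a given threshold. If there is an alarm, let $H\ge1$ be the index of $M$; otherwise let $H=0$. Write $H$ with $\lceil\sqrt n\rceil$ digits in the smallest base that suffices for all indices, and send each digit multiplied by $n$.
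>
> *Decoder.* Recover $H$ by rounding. If it is nonzero, output the message with that index. Otherwise output a leaf that maximizes $\Lambda_m(Y)$.

## IV. Error exponents of tree schemes via a backward recursion

Put

$$c_k=\frac12\ln\frac{A_{k-1}}{A_k},\qquad \tau_k=\frac1{A_k}-\frac1{A_{k-1}},$$

and assume that some $\gamma>0$ satisfies

$$\frac1\gamma+\sum_{k=1}^Lw_k\tau_k\le\frac1\beta.\tag{3}$$

Define $\gamma_L=\beta$ and $1/\gamma_{k-1}=1/\gamma_k-w_k\tau_k$. By (3), $0<\gamma_k\le\gamma$ for every $k$.

### A. State and value function

Fix the transmitted message $m$ and a layer $j$. Write $i_\nu=i_\nu(U)$ and $g_\nu=\nabla i_\nu(U)$, and let $G=\sum_{k\ge j}w_kg_{m^k}$.

We consider the node $m^{j-1}$ and those of its descendants that first differ from $m$ in layer $j$. The *state* of such a node $\nu$ of level $k$ is

$$D_\nu=\sum_{l=j}^kw_l\,g_{\nu^l}-G,$$

so that $D_{m^{j-1}}=-G$. At a leaf, put $\Xi_\nu=\exp(\beta|D_\nu|^2/2)$. At a node of level $k-1$, put

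$$\Xi_\nu=\sum_{\nu'}e^{w_ki_{\nu'}}\,\Xi_{\nu'},$$

where $\nu'$ runs over the children of $\nu$ other than $m^j$. Then

$$B_j(m,U)=\Xi_{m^{j-1}}\exp\Big(-\sum_{k\ge j}w_k\,i_{m^k}\Big).\tag{4}$$

Let $\mathsf E_\nu$ denote expectation over the tree, given $Z$ and the vectors on the paths to $m$ and to $\nu$.

**Lemma 2 (Value function).** For $j\le k\le L$ and such a node $\nu$ of level $k-1$,

$$w_k\ln\mathsf E_\nu\,\Xi_\nu^{1/w_k}\le J_k+\frac{\gamma_{k-1}}2|D_\nu|^2,\qquad J_k=\sum_{l\ge k}\Big(w_l\ln K_l+\frac n2\gamma w_l^2\tau_l\Big).$$

*Proof.* We use backward induction on $k$, with $J_{L+1}=0$. Every child $\nu'$ satisfies

$$\mathsf E_{\nu'}\Xi_{\nu'}^{1/w_k}\le\exp\Big(\frac{J_{k+1}}{w_k}+\frac{\gamma_k}{2w_k}|D_\nu+w_kg_{\nu'}|^2\Big).$$

For $k=L$ this is the definition of $\Xi_{\nu'}$. For $k<L$ it follows from the induction hypothesis and Jensen's inequality, since $w_k\ge w_{k+1}$. As $w_k\ge1$, we also have $\Xi_\nu^{1/w_k}\le\sum_{\nu'}e^{i_{\nu'}}\Xi_{\nu'}^{1/w_k}$.

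Put $\rho=U-s_\nu$. Multiplying the density of $x_{\nu'}$ by $e^{i_{\nu'}}$ gives

$$\varphi_{A_{k-1}-A_k}(x)\,\varphi_{A_k}(\rho-x)/\varphi_{A_{k-1}}(\rho).$$

This is a probability density in $x$. Under it, $\rho-x$ is Gaussian with mean $\rho A_k/A_{k-1}$ and covariance $A_k^2\tau_kI_n$. Therefore $g_{\nu'}=\rho/A_{k-1}-(\rho-x)/A_k$ has law $\mathcal N(0,\tau_kI_n)$.

Since $1-\gamma_kw_k\tau_k=\gamma_k/\gamma_{k-1}>0$, a Gaussian integral gives

$$\mathsf E_\nu\Big[e^{i_{\nu'}}\exp\Big(\frac{\gamma_k}{2w_k}|D_\nu+w_kg_{\nu'}|^2\Big)\Big]=\Big(\frac{\gamma_{k-1}}{\gamma_k}\Big)^{n/2}\exp\Big(\frac{\gamma_{k-1}}{2w_k}|D_\nu|^2\Big).$$

Sum over at most $K_k$ children, and use $\ln(\gamma_{k-1}/\gamma_k)\le\gamma_{k-1}/\gamma_k-1=\gamma_{k-1}w_k\tau_k\le\gamma w_k\tau_k$. ∎

### B. Achievable exponents

**Theorem 1 (Tree schemes).** Assume (3). Let $K_k=\lceil e^{nr_k}\rceil$ with $r_k\ge0$, and let $M$ have any law with $n\max_i\mathsf P(M_1=i)\to0$. Put

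$$d_j^*=\sum_{k\ge j}\big[w_k(c_k-r_k)-\gamma w_k^2\tau_k\big].$$

For every $\eta>0$ and all large $n$, there is a fixed tree for which Algorithm 1 meets the peak power constraint and, for each $j$, makes its first error in layer $j$ with probability at most $2e^{-n(d_j^*-3\eta)}$.

*Proof.* Take $e^{-n(d_j^*-3\eta)}$ as the threshold for $B_j$. We first bound the probability of an alarm over the random tree and $Z$.

The residuals $\rho_k=U-s_{m^k}$ satisfy $\operatorname{Cov}(\rho_k/A_k,\rho_l/A_l)=I_n/A_{\min(k,l)}$. Hence the vectors $g_{m^k}$ are independent with laws $\mathcal N(0,\tau_kI_n)$, and

$$\mathsf E|G|^2=n\sum_{k\ge j}w_k^2\tau_k,\qquad \mathsf E\,i_{m^k}=nc_k.$$

Both $|G|^2$ and $i_{m^k}$ are sums of $n$ i.i.d. quadratic polynomials in Gaussian variables. Their deviations of order $n$ thus have exponentially small probability. By Lemma 2 and Markov's inequality,

$$\ln\Xi_{m^{j-1}}\le J_j+\frac\gamma2|G|^2+n\eta$$

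except with probability at most $e^{-n\eta/w_j}$. By (4), an alarm therefore has probability at most $e^{-2\epsilon n}$, for some $\epsilon>0$ that does not depend on $m$. With probability tending to one, the tree is such that the alarm probability, averaged over $M$ and $Z$, is at most $e^{-\epsilon n}$.

The last $\lceil\sqrt n\rceil$ inputs have amplitude $e^{O(\sqrt n)}$ and vanish unless there is an alarm. Their expected power tends to zero.

For $t\le n$, the power is $\sum_m\mathsf P(M=m)s_{m,t}^2$. Over the tree, its mean is $A_0-1<A-1$. Its variance is at most $2A^2\max_i\mathsf P(M_1=i)$, because terms with different $m_1$ are independent. By Chebyshev's inequality and a union bound, all $n$ constraints hold with probability tending to one. Fix a tree with all these properties.

The index $H$ is decoded wrongly with probability $e^{-\Omega(n^2)}$. If it is decoded correctly, an error requires that no alarm was raised, and then (2) and the thresholds apply. ∎

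## V. A converse for all layered schemes

**Theorem 2 (Layered converse).** Let $0<\beta<\infty$. Suppose that a sequence of layered schemes has total expected power at most $(1+o(1))nP$, rates $r_j>0$ and exponents $d_1>\dots>d_L>d_{L+1}:=0$. Then

$$e^{R_L}+2\sqrt\beta\,\sum_{j=1}^L\sqrt{(d_j-d_{j+1})\big(e^{2R_j}-e^{2R_{j-1}}\big)}\ \le\ \sqrt A.\tag{5}$$

The transmitter never sees $V$, so the typical values of $U$ for different messages must lie far apart. The earlier two messages differ, the larger this distance must be. The proof measures how much volume these gaps waste at all levels together.

Fix $0<\eta<1/4$ and put $A'=A+\eta$. Let $\mu$ be the uniform probability measure on the ball of radius $\sqrt{A'}$ in $\mathbb R^n$. In this section, $u$ denotes a value of $U/\sqrt n$.

### A. A Lipschitz map into the tree

Call a pair $(m,u)$ *good* if $|u|^2\le A'$ and, for every $j$,

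$$\mathsf P\big(\hat M^j\ne m^j\mid U=\sqrt n\,u\big)\le n\,\mathsf P(\hat M^j\ne M^j).$$

By Markov's inequality, $(M,U/\sqrt n)$ violates one of the displayed conditions with probability at most $L/n$. It violates the norm condition with probability at most $(A+o(1))/A'$. So it is good with probability bounded away from zero.

Let $(m,u)$ and $(m',u')$ be good, with $m$ and $m'$ first differing in layer $j$. The decoder distinguishes $\mathcal N(\sqrt n\,u,\beta I_n)$ from $\mathcal N(\sqrt n\,u',\beta I_n)$, with both error probabilities at most $e^{-nd_j+o(n)}$. For any test, one of the two is at least $Q(\sqrt n\,|u-u'|/(2\sqrt\beta))$, where $Q$ is the Gaussian tail function. Hence, for large $n$,

$$|u-u'|^2\ge8(1-\eta)\beta d_j.\tag{6}$$

Take orthonormal vectors $\mathbf 1_\nu$ indexed by the nodes, and put

$$b_j=2\sqrt{(1-\eta)\beta(d_j-d_{j+1})},\qquad v(m)=\sum_{j=1}^Lb_j\mathbf 1_{m^j}.$$

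The right side of (6) equals $|v(m)-v(m')|^2$. So $u\mapsto v(m)$ is well defined and 1-Lipschitz on the points $u$ that occur in good pairs.

Kirszbraun's theorem [14] states that a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. We compose such an extension with the nearest-point projection onto the convex hull of the $v(m)$. This gives a 1-Lipschitz map on $\mathbb R^n$,

$$F(u)=\sum_{j=1}^Lb_j\sum_{\nu\text{ of level }j}p_\nu(u)\mathbf 1_\nu.$$

At each level, the numbers $p_\nu(u)$ form a probability vector. If $(m,u)$ is good, then $p_{m^j}(u)=1$ for all $j$.

### B. A potential with thin level sets

Put

$$h_j=\sqrt{\frac{e^{2R_j}-1}{A'}},\qquad \alpha_j=\sqrt{h_j^2-h_{j-1}^2}.$$

For a family $\mathcal T$ of nodes, let $q_j(u)$ be the maximum of $p_\nu(u)$ over its nodes of level $j$, and define

$$\Psi_{\mathcal T}(u)=\sum_{j=1}^L\alpha_jb_j\,(q_j(u)-2\eta)_+.$$

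Let $k(u)$ be the largest $j$ with $q_j(u)\ge2\eta$, or $0$ if there is none. Near $u$, the terms with $j>k(u)$ vanish. Also $\sum_jb_j^2|q_j(u)-q_j(u')|^2\le|F(u)-F(u')|^2$. By the Cauchy–Schwarz inequality,

$$|\nabla\Psi_{\mathcal T}(u)|\le\Big(\sum_{j\le k(u)}\alpha_j^2\Big)^{1/2}=h_{k(u)}\quad\text{almost everywhere}.\tag{7}$$

The weights were chosen because $nh_j$ is, asymptotically, the isoperimetric constant of sets of measure $e^{-nR_j}$.

**Lemma 3 (Isoperimetry).** Let $f\ge0$ be Lipschitz with $\mu(f>0)\le\varepsilon$, and suppose that $s:=(\pi(n+1)\varepsilon)^{1/(n+1)}<1$. Then

$$\int|\nabla f|\,d\mu\ge n\sqrt{\frac{s^{-2}-1}{A'}}\int f\,d\mu.$$

*Proof.* See Appendix A. ∎

Call a family $\mathcal T=\mathcal T_n$ *full* if it contains a fraction $1-o(1)$ of the nodes at each level $1,\dots,L$.

**Lemma 4 (Decay of level sets).** Fix $t,\psi\ge0$ and $\delta>0$. If $\mathcal T$ is full and $\mu(\Psi_{\mathcal T}\ge t)\le e^{-n\psi+o(n)}$, then some full family $\mathcal T'\subseteq\mathcal T$ satisfies

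$$\mu(\Psi_{\mathcal T'}\ge t+\delta)\le\exp\big(-n[\psi+(1-2\eta)\delta e^\psi]+o(n)\big).$$

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 2

Let $t^*=(1-2\eta)\sum_j\alpha_jb_j$. Fix an integer $\ell$, and put $\delta=t^*/\ell$ and $\delta'=(1-2\eta)\delta$. Define $\psi_0=0$ and $\psi_{i+1}=\psi_i+\delta'e^{\psi_i}$. Start from the family of all nodes and apply Lemma 4 $\ell$ times. We obtain a full family $\mathcal T$ with

$$\mu(\Psi_{\mathcal T}\ge t^*)\le e^{-n\psi_\ell+o(n)}.$$

With probability at least a constant $c>0$, three things hold together: $(M,U/\sqrt n)$ is good, every $M^j$ lies in $\mathcal T$, and $|Z|^2\ge(1-\eta)n$. On this event $\Psi_{\mathcal T}(U/\sqrt n)=t^*$.

By (6), the good points of different messages form disjoint sets. The ball of radius $\sqrt{nA'}$ has volume at most $(2\pi eA')^{n/2}$. Averaging (1) over the messages therefore gives

$$c\le\frac{(A'e^\eta)^{n/2}}{K_1\cdots K_L}\,\mu(\Psi_{\mathcal T}\ge t^*),$$

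and hence

$$e^{-\psi_\ell}\ge e^{R_L}/\sqrt{A'e^\eta}.\tag{8}$$

In particular, the $\psi_i$ are bounded independently of $\ell$. From $1-e^{-x}\ge x-x^2/2$ we get $e^{-\psi_i}-e^{-\psi_{i+1}}\ge\delta'-\delta'^2e^{\psi_i}/2$. Summing over $i$ yields

$$1-e^{-\psi_\ell}\ge(1-2\eta)t^*-O(1/\ell).$$

Combine this with (8). Letting $\ell\to\infty$ and then $\eta\to0$ gives (5). ∎

## VI. The optimal MSE exponent

### A. Closed-form bounds

We now take the layers to be the digits of the message, and let their number grow.

**Theorem 3 (Bounds on the MSE exponent).** For every $S>0$ and $0<\beta<\infty$,

$$E\le2\ln\frac{\sqrt A+4\sqrt\beta}{1+4\sqrt\beta}.\tag{9}$$

If $\beta\le1/8$, then, with $a=2\beta+2\sqrt{\beta(1+\beta)}\le1$,

$$E\ge\int_1^A\frac{\sqrt x-a}{\sqrt x+a}\,\frac{dx}x=\ln A-4\ln\frac{1+a}{1+a/\sqrt A}.\tag{10}$$

*Proof of (9).* Suppose that the MSE is at most $e^{-nE_0}$ for infinitely many $n$, with $E_0>0$, under the total power constraint. The Gaussian distribution function $\Phi$ is 1-Lipschitz. So $\Phi(\hat W)$ estimates the uniform variable $\Theta=\Phi(W)$ with MSE at most $e^{-nE_0}$.

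Put $r=E_0/(2L+2)$ and $K=\lceil e^{nr}\rceil$. Condition on the event that the first $L+1$ base-$K$ digits of $\Theta$ all lie in $[K/n,\,K-1-K/n]$. This event has probability $1-o(1)$, so the power and the MSE grow by a factor of at most $1+o(1)$. The first $L$ digits now form a layered message with rates $r$. The remaining digits act as private randomness.

For $j\le L$, the point $\Theta$ is at distance at least $K^{-j}/n$ from the ends of the interval fixed by its first $j$ digits. Decode by reading the digits of $\Phi(\hat W)$. Markov's inequality gives the exponents

$$d_j=E_0-2jr=2r(L+1-j).$$

By Theorem 2,

$$e^{Lr}+2\sqrt\beta\sum_{j=1}^Le^{jr}\sqrt{2r(1-e^{-2r})}\le\sqrt A.$$

As $L\to\infty$, this becomes $e^{E_0/2}+4\sqrt\beta\,(e^{E_0/2}-1)\le\sqrt A$, which proves (9).

*Proof of (10).* Put $\gamma=a^2/4$, so that $1/\gamma+2/\sqrt\gamma=1/\beta$. For $1<A_0<A$ and $L\ge2$, choose

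$$A_k=A_0^{1-k/L},\qquad w_k=\sqrt{A_k/\gamma}\ \ge2,\qquad r_k=c_k\,\frac{w_k-2}{w_k+2}.$$

Then $\sum_kw_k\tau_k\le\gamma^{-1/2}\int_1^\infty x^{-3/2}dx=2/\sqrt\gamma$, so (3) holds. Moreover, $\gamma w_k^2\tau_k=1-A_k/A_{k-1}\le2c_k$. Hence

$$d_j^*\ge\sum_{k\ge j}\big[w_k(c_k-r_k)-2c_k\big]=2(R_L-R_{j-1}).$$

Clip $W$ to $[-n,n]$, which contributes $e^{-\Omega(n^2)}$ to the MSE. Divide this interval into $K_1$ equal parts, divide each part into $K_2$ equal parts, and so on. Let $M$ be the address of the clipped value. Since $r_1>0$, Theorem 1 applies. The receiver outputs the midpoint of the decoded interval.

If the first error is in layer $j$, the squared error is at most $4n^2e^{-2nR_{j-1}}$. This happens with probability at most $2e^{-2n(R_L-R_{j-1})+3n\eta}$. If there is no error, the squared error is at most $4n^2e^{-2nR_L}$. The extra $\lceil\sqrt n\rceil$ transmissions do not affect the exponent, so $E\ge2R_L-3\eta$.

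Finally, $2R_L$ is a Riemann sum that tends to the integral in (10) as $L\to\infty$ and $A_0\uparrow A$. ∎

The two bounds agree to first order in $\sqrt\beta$. Write

$$\Delta=\ln(1+S)-E,\qquad \kappa=1-(1+S)^{-1/2}.$$

**Theorem 4 (Square-root law).** For every $S>0$ and $0<\beta\le1/8$,

$$1-5\sqrt\beta\ \le\ \frac{\Delta}{8\kappa\sqrt\beta}\ \le\ 1+2\sqrt\beta.$$

*Proof.* The integrand in (10) is nonnegative and at least $(1-2a/\sqrt x)/x$. Integrating only up to $1+S\le A$ gives $\Delta\le4a\kappa\le8\kappa\sqrt\beta\,(1+2\sqrt\beta)$.

For the other direction, (9) gives

$$E\le\ln A+2\ln\Big(1-\frac{4\sqrt\beta\,(1-A^{-1/2})}{1+4\sqrt\beta}\Big)\le\ln A-\frac{8\kappa\sqrt\beta}{1+4\sqrt\beta}.$$

Also $\ln A-\ln(1+S)\le\beta S/(1+S)\le2\beta\kappa$. Therefore

$$\frac\Delta\kappa\ge\frac{8\sqrt\beta}{1+4\sqrt\beta}-2\beta\ge8\sqrt\beta\,(1-5\sqrt\beta).\tag{11}$$

This completes the proof. ∎

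### B. Interpretation

The loss is proportional to the standard deviation of the feedback noise, so even a very clean feedback link has a visible cost. For $S=10$ and $\beta=0.01$, Theorem 3 gives $1.86\le E\le1.97$. The SK exponent is $2.40$, and linear schemes have exponent zero.

On the other hand, the loss stays bounded as the SNR grows, however poor the feedback is.

**Corollary 1 (Arbitrary feedback noise).** Without feedback,

$$\ln\frac S{128}\le E(S,\infty)\le2\ln\Big(1+\frac{\sqrt S}4\Big).\tag{12}$$

Consequently, for all $S>0$ and $0<\beta\le\infty$, we have $\Delta\le\ln129$, and $\Delta$ lies between two absolute positive multiples of $\kappa\min\{1,\sqrt\beta\}$.

*Proof.* The upper bound in (12) follows from (9) by monotonicity, letting $\beta\to\infty$.

For the lower bound, we may assume $S>128$. Scale the forward noise to have variance $1/8$ and let it play the role of $V$. The power limit becomes $S/8$. Attach to each leaf a further independent vector $z_m\sim\mathcal N(0,I_n)$, and send $U=s_m+z_m$. The proofs of Theorem 1 and of (10) apply with $Z=z_m$, $\beta=1/8$, $a=1$ and $A=S/8$; the mean power of each of the first $n$ inputs is now $A_0<S/8$. This gives $E\ge\ln(S/8)-4\ln2$.

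It follows that $\Delta\le\min\{\ln(1+S),\ln129\}\le5.4\,\kappa$ for every $\beta$. For $\beta\ge1/8$, monotonicity and the first inequality in (11) give $\Delta\ge0.9\,\kappa$. For $\beta\le1/8$, that inequality and Theorem 4 give $2.6\,\kappa\sqrt\beta\le\Delta\le14\,\kappa\sqrt\beta$. ∎

### C. Comparison to separate quantization and channel coding

A quantizer with $e^{nr}$ levels, followed by a feedback channel code with error exponent $d$, guarantees the MSE exponent $\min\{2r,d\}$. Let $E_{\rm sep}$ be the supremum of $\min\{2r,d\}$ over all schemes of Definition 1 with $L=1$, under either power constraint.

**Corollary 2 (Separation is suboptimal).** For fixed $S$, as $\beta\to0$,

$$E_{\rm sep}=\ln(1+S)-4\sqrt{\frac{\beta S\ln(1+S)}{1+S}}+O(\beta),\tag{13}$$

and $E_{\rm sep}<E$ for all sufficiently small $\beta>0$. For fixed $0<\beta\le\infty$, as $S\to\infty$, we have $E_{\rm sep}\le\ln S-\ln\ln S+O(1)$, so $E-E_{\rm sep}\to\infty$.

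*Proof.* In Theorem 1, take $L=1$ and $A_0=1+S$, so that $c_1=\frac12\ln(1+S)$ and $\tau_1=S/(1+S)$. For small $\beta$, choose

$$w_1=\sqrt{\frac{2c_1}{\beta\tau_1}},\qquad \frac1\gamma=\frac1\beta-w_1\tau_1,\qquad r_1=c_1-\frac{2c_1}{w_1}-\gamma w_1\tau_1.$$

Then $d_1^*=2c_1\ge2r_1$. Since $\gamma=\beta(1+O(\sqrt\beta))$, the number $2r_1$ has the expansion (13).

Conversely, Theorem 2 gives

$$e^{E_{\rm sep}/2}+2\sqrt{\beta E_{\rm sep}\,(e^{E_{\rm sep}}-1)}\le\sqrt A.$$

Insert $E_{\rm sep}=\ln(1+S)-O(\sqrt\beta)$ in the second term. This gives the upper bound in (13). The same inequality implies $4\beta E_{\rm sep}(e^{E_{\rm sep}}-1)\le A$, which gives the high-SNR bound. The case $\beta=\infty$ follows by monotonicity.

It remains to compare the two coefficients of $\sqrt\beta$. By the Cauchy–Schwarz inequality,

$$8\kappa=4\int_1^{1+S}\frac{dx}{x^{3/2}}<4\Big(\int_1^{1+S}\frac{dx}{x^2}\int_1^{1+S}\frac{dx}x\Big)^{1/2}=4\sqrt{\frac{S\ln(1+S)}{1+S}}.$$

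Together with Theorem 4, this gives $E_{\rm sep}<E$ for small $\beta$. ∎

**Remark 1 (Parameter modulation without feedback).** The bounds (12) also hold in the model of [9]. There the parameter lies in $[0,1)$, every signal obeys the energy limit, and the MSE is the worst case over the parameter. The converse applies because it was proved for a uniform variable.

For achievability, call a leaf bad if it raises the alarm or if $|s_m+z_m|^2>nS/8$. For some tree, the bad leaves form an exponentially small fraction. Call an internal node bad if more than half of its children are bad. The fraction of bad nodes at most doubles from each level to the one above it, so the root is not bad. Hence there is a subtree with $\lceil K_k/2\rceil$ children per node and no bad leaf. Using only this subtree leaves the rates unchanged and needs no alarm.

Thus unequal error protection does improve on separation at high SNR, as suggested in [9]. At high SNR, the upper bound in (12) is $\ln(S/16)+o(1)$, while the spherical cap bound of [9] is $\ln(eS/6)$ in our units.

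## VII. Conclusion

We determined the optimal MSE exponent for a Gaussian message over an AWGN channel with noisy output feedback, to first order in the standard deviation of the feedback noise and uniformly in the SNR. A tree scheme attains this first-order optimum, and uses the feedback only to decide whether to retransmit. Neither linear schemes nor separation attain it.

The exact exponent at a fixed $\beta>0$ remains open, as does the coefficient of $\beta$ in its expansion. Our results are asymptotic in the number of transmissions. The scheme uses an exponentially large codebook, and its retransmission relies on the power being constrained in expectation. It would be interesting to know whether an efficient scheme can attain the same law.

## VIII. Appendix

### A. Proof of Lemma 3

Consider the sphere of radius $\sqrt{A'}$ in $\mathbb R^{n+2}$, with its uniform probability measure. Projection onto the first $n$ coordinates is 1-Lipschitz and maps this measure to $\mu$. It therefore suffices to prove the inequality on the sphere.

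By Lévy's isoperimetric inequality [17], a spherical cap has the least boundary measure among sets of a given measure. A cap of measure at most $\varepsilon$ has angle $\theta<\pi/2$. Its measure is

$$\frac{\int_0^\theta\sin^nx\,dx}{\int_0^\pi\sin^nx\,dx}\ge\frac{\sin^{n+1}\theta}{\pi(n+1)},$$

so $\sin\theta\le s$. Since $\int_0^\theta\sin^nx\,dx\le\sin^{n+1}\theta/((n+1)\cos\theta)$, the ratio of its boundary measure to its measure is

$$\frac{\sin^n\theta}{\sqrt{A'}\int_0^\theta\sin^nx\,dx}\ge\frac{(n+1)\cot\theta}{\sqrt{A'}}\ge n\sqrt{\frac{s^{-2}-1}{A'}}.$$

Apply this to the sets $\{f>x\}$ for $x>0$, and integrate using the coarea formula. ∎

### B. Proof of Lemma 4

**Removing large cells.** Put $\Omega=\{\Psi_{\mathcal T}\ge t\}$ and $C_\nu=\Omega\cap\{p_\nu>\eta\}$. At each level, a point lies in at most $1/\eta$ of the sets $C_\nu$. Thus their measures sum to at most $\mu(\Omega)/\eta$.

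Remove from $\mathcal T$ every node $\nu$ of level $j$ with $\mu(C_\nu)>n\mu(\Omega)/(K_1\cdots K_j)$. This removes a fraction at most $1/(\eta n)$ of each level, so the remaining family $\mathcal T'$ is full. Uniformly over its nodes of level $j$,

$$\mu(C_\nu)\le e^{-n(R_j+\psi)+o(n)}.\tag{14}$$

From now on, $\Psi=\Psi_{\mathcal T'}$, and $k(u)$ refers to $\mathcal T'$. Note that $\Psi\le\Psi_{\mathcal T}$. Put

$$\lambda=(1-2\eta)ne^\psi,\qquad f=\big(e^{\lambda(\Psi-t)}-1\big)_+.$$

Wherever $f(u)>0$, we have $u\in\Omega$ and $k(u)\ge1$.

**A partition of unity.** For $\nu\in\mathcal T'$, let $\chi_\nu=\min\{1,(p_\nu-\eta)_+/\eta\}$. Order $\mathcal T'$ so that deeper levels come first, and put

$$\xi_\nu=\chi_\nu\prod_{\nu'\text{ before }\nu}(1-\chi_{\nu'}).$$

If $k(u)\ge1$, some node of level $k(u)$ has $\chi_\nu(u)=1$. Hence $\sum_\nu\xi_\nu(u)=1$, and only nodes of level at least $k(u)$ contribute to this sum.

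The derivative of the vector $(\xi_\nu)$ with respect to any one $\chi_{\nu'}$ has $\ell^1$ norm at most $2$. For a node of level $j$, we have $|\nabla\chi_\nu|\le1/(\eta b_j)$. Almost everywhere, this gradient vanishes unless $p_\nu>\eta$, which holds for at most $L/\eta$ nodes. Therefore

$$\sum_\nu|\nabla\xi_\nu|\le C_1:=\frac{2L}{\eta^2\min_jb_j}\quad\text{almost everywhere},$$

and $C_1$ does not depend on $n$.

**Isoperimetry in each cell.** The function $\xi_\nu f$ vanishes outside $C_\nu$. We use (14), Lemma 3 and the inequality $e^{2(R_j+\psi)}-1\ge e^{2\psi}(e^{2R_j}-1)$. For large $n$ and every $\nu\in\mathcal T'$ of level $j$, they give

$$\int|\nabla(\xi_\nu f)|\,d\mu\ge(1-\eta)ne^\psi h_j\int\xi_\nu f\,d\mu.$$

Sum over $\nu$. Since $h_j$ increases with $j$,

$$(1-\eta)ne^\psi\int h_{k(u)}f\,d\mu\le\int|\nabla f|\,d\mu+C_1\int f\,d\mu.$$

By (7), $|\nabla f|\le\lambda h_{k(u)}(f+\mathbf 1_\Omega)$ almost everywhere. We substitute this bound and use $h_{k(u)}\ge h_1>0$ on $\{f>0\}$, obtaining

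$$\big(\eta ne^\psi h_1-C_1\big)\int f\,d\mu\le\lambda h_L\,\mu(\Omega).$$

Thus $\int f\,d\mu=O(\mu(\Omega))$ as $n\to\infty$. By Markov's inequality,

$$\mu(\Psi\ge t+\delta)\le\frac{O(\mu(\Omega))}{e^{\lambda\delta}-1},$$

which is the claimed bound. ∎
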